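# Averaged Steepest Descent and Minimum-Norm Ideal Points in Uniformly Convex and Uniformly Smooth Banach Spaces: One, Two and Three Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sombat et al. proposed to find the common minimizer of least norm of $N$ convex objectives by shrinking the current point toward the origin and averaging one gradient step for each objective. We ask for how many objectives this works. We treat the unconstrained steepest descent form of the iteration, with fixed weights and Lipschitz gradients, in a uniformly convex and uniformly smooth Banach space $E$. For suitably vanishing steps, it always converges to the minimum-norm common minimizer if and only if $N=1$, $\dim E\le2$, or $E$ is a Hilbert space. It always reaches the optimal values if and only if $N\le2$, $\dim E\le2$, or $E$ is a Hilbert space. For two objectives that are bounded below, it minimizes their weighted sum even without a common minimizer, and a small constant step suffices for this exactly when $E$ is 2-uniformly convex. If for two objectives it always approximates the minimum norm within a fixed factor, then $E$ is isomorphic to a Hilbert space.

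**Keywords**—Ideal efficiency, minimum-norm solution, steepest descent, duality mapping, characterization of Hilbert spaces.

## I. Introduction

The best possible outcome of a vector optimization problem is an *ideal point*, which minimizes all the objectives at once. When there are many ideal points, it is natural to select the one of least norm.

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space, and $J:E\to E^*$ is its normalized duality mapping. An *$L$-smooth objective*, where $L>0$, is a convex, Fréchet differentiable function $A:E\to\mathbb R$ that is bounded below and satisfies

$$A(y+h)\le A(y)+\langle h,\nabla A(y)\rangle+\tfrac L2\|h\|^2\tag{1}$$

for all $y,h\in E$. Inequality (1) holds when $\nabla A$ is $L$-Lipschitz. An *objective* is an $L$-smooth objective for some $L$. Given objectives $A_1,\dots,A_N$, put $\mathcal F=\bigcap_i\operatorname{argmin}A_i$. If $\mathcal F\ne\emptyset$, its unique point of least norm is denoted by $\hat x$.

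As an application of their fixed point theorem, Sombat et al. [1, Corollary 7] considered the iteration

$$y_n=\Pi_C[(1-\alpha_n)x_n],\qquad x_{n+1}=\beta_{n,0}x_n+\sum_{i=1}^N\beta_{n,i}\Pi_C(I-\mu\nabla A_i)y_n,\tag{2}$$

where $\Pi_C$ is the generalized projection onto a closed convex set $C$. They asserted convergence to the minimum-norm solution when the mappings $\Pi_C(I-\mu\nabla A_i)$ are nonexpansive.

Since $\nabla A_i(y)$ belongs to $E^*$, we bring it back to $E$ with $J^{-1}$. This gives the steepest descent step for the norm of $E$. We take $C=E$, fix the weights, allow the step to vary, and make no nonexpansiveness assumption. The iteration becomes

$$\begin{cases}x_1\in E,\quad y_n=(1-\alpha_n)x_n,\\ x_{n+1}=\beta_0x_n+\sum_{i=1}^N\beta_i\big(y_n-\mu_nJ^{-1}\nabla A_i(y_n)\big),\end{cases}\tag{3}$$

where $\alpha_n\in(0,1)$, $\mu_n>0$, $\beta_0\ge0$, $\beta_1,\dots,\beta_N>0$ and $\sum_{i=0}^N\beta_i=1$. Our question is the following.

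*For how many objectives does (3) find the minimum-norm ideal point, and for how many does it at least minimize the objectives?*

In a Hilbert space, $N$ plays no role. There (3) is a regularized gradient method for a weighted sum, of the kind studied by Bakushinskii and Polyak [2], and we claim no novelty for that case. For $N=1$, (3) is a variant of the generalized conditional gradient method of Bredies et al. [3] with vanishing regularization. Xie and Li [4] used the same connection for weight decay. Richtárik and Qian [5] recently analyzed another single-objective method in general norms, where distances to solutions need not decrease.

For several objectives, averaging nonlinear functions of the gradients is known to create a bias. Chen et al. [6] related averaged signs to medians. Takezawa et al. [7] proved that averaged normalized steps can stall. Their lower bound is proportional to the mean squared norm of the individual gradients at the optimum, so it vanishes when an ideal point exists. Boudou et al. [8] traced the difficulties of non-affine aggregation to a loss of monotonicity. A different threshold between two and three, concerning cycles of projections in Hilbert spaces, was found by Baillon et al. [9].

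In this paper, we answer the question for every $E$, under the step conditions of Section III. In a non-Hilbert space of dimension at least three, the minimum norm is guaranteed only for one objective, and the optimal values only for one or two. We also decide when a constant step works for two objectives, and show how large the norm of the iterates can become. An example in $\ell_4^3$ shows that [1, Corollary 7] fails even under its nonexpansiveness hypothesis.

Our planar argument borrows the antinorm idea of Karlovitz [10]; see also [11]. Appendix D uses the notion of $\delta$-monotonicity studied by Kovalev [12].

## II. Some Lemmas

Define

$$c(E)=\inf_{u\ne v}\frac{\langle u-v,Ju-Jv\rangle}{\|u-v\|^2}.$$

**Lemma 1.** [13], [14] *The following statements hold.*

1. *$J$ is a monotone, norm-preserving bijection, and $J(tx)=tJx$ for all real $t$. The mappings $J$ and $J^{-1}$ are the gradients of $\frac12\|\cdot\|^2$ on $E$ and $E^*$, and are uniformly continuous on bounded sets.*
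2. *For each $t>0$ there is $\delta>0$ such that $\langle u-v,Ju-Jv\rangle\ge\delta$ whenever $\|u\|,\|v\|\le1$ and $\|u-v\|\ge t$.*
3. *$c(E)>0$ if and only if $E$ is 2-uniformly convex, that is, its modulus of convexity has power type 2. This holds for $\ell_p$ and $L_p$ when $1<p\le2$.*
4. *A point $z$ of a closed convex set $F$ has least norm in $F$ if and only if $\langle x-z,Jz\rangle\ge0$ for all $x\in F$.*

**Lemma 2.** *The following statements hold.*

1. [15] *If $\dim E\ge3$ and every two-dimensional subspace is the range of a linear projection of norm one, then $E$ is a Hilbert space.*
2. [16] *If the finite-dimensional subspaces of $E$ have uniformly bounded Banach–Mazur distances from Euclidean spaces, then $E$ is isomorphic to a Hilbert space.*
3. [17] *The Banach–Mazur distance between $\ell_p^d$ and $\ell_2^d$ is $d^{|1/p-1/2|}$.*

The next lemma is standard.

**Lemma 3.** *Suppose that real sequences satisfy $a_{n+1}\le(1-\theta_n)a_n+\theta_nd_n$ and $\theta_n\in[0,1]$ for all large $n$, and that $\sum\theta_n=\infty$. Then $\limsup a_n\le\limsup d_n$.*

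*Proof.* If $d>\limsup d_n$, then eventually $(a_{n+1}-d)^+\le(1-\theta_n)(a_n-d)^+$. ∎

For the iteration (3), we write

$$b=1-\beta_0,\quad\omega_i=\frac{\beta_i}b,\quad A=\sum_{i=1}^N\omega_iA_i,\quad\theta_n=b\alpha_n,\quad\lambda_n=\frac{\alpha_n}{\mu_n},$$

$$u_{n,i}=\omega_iJ^{-1}\nabla A_i(y_n),\qquad w_n=\sum_iu_{n,i},\qquad g_n=\sum_iJu_{n,i}=\nabla A(y_n).$$

Then

$$x_{n+1}=\beta_0x_n+b(y_n-\mu_nw_n)=(1-\theta_n)x_n-\theta_n\frac{w_n}{\lambda_n}.\tag{4}$$

If $\mathcal F\ne\emptyset$, then $A-\min A=\sum_i\omega_i(A_i-\min A_i)$ and $\operatorname{argmin}A=\mathcal F$.

**Lemma 4.** *Let $A_1,\dots,A_N$ be $L$-smooth objectives.*

1. *For all $y\in E$, $\|\nabla A_i(y)\|^2\le2L(A_i(y)-\inf A_i)$. The same inequality holds for $A$.*
2. *For every $q\in E$,*
$$A(x_{n+1})-A(q)\le(1-\theta_n)\big(A(x_n)-A(q)\big)+\theta_n\Delta_n,\tag{5}$$
*where $\Delta_n=\|q\|\|g_n\|-\lambda_n^{-1}\big(\langle w_n,g_n\rangle-\frac{L\mu_n}2\|w_n\|^2\big)$.*
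3. *If $\sum\alpha_n=\infty$ and a closed subspace $Y$ contains $J^{-1}\nabla A_i(y)$ for all $i$ and $y$, then $\operatorname{dist}(x_n,Y)\to0$.*

*Proof.* For the first assertion, take $h=-L^{-1}J^{-1}\nabla A_i(y)$ in (1), and note that $A$ is also $L$-smooth.

For the second, convexity, (4) and (1) give

$$A(x_{n+1})\le\beta_0A(x_n)+b\Big(A(y_n)-\mu_n\langle w_n,g_n\rangle+\tfrac{L\mu_n^2}2\|w_n\|^2\Big).$$

Convexity also gives

$$A(y_n)+\alpha_n\langle q,g_n\rangle\le A(y_n+\alpha_nq)\le(1-\alpha_n)A(x_n)+\alpha_nA(q).$$

Together these imply (5).

For the third, (4) yields $\operatorname{dist}(x_{n+1},Y)=(1-\theta_n)\operatorname{dist}(x_n,Y)$. ∎

Let $u,v\in E$ be linearly independent. By strict convexity, $|\langle u,Jv\rangle|<\|u\|\|v\|$. Hence

$$\|u\|^2\|v\|^2-\langle u,Jv\rangle\langle v,Ju\rangle>0.$$

It follows that $E=Y\oplus K$, where $Y=\operatorname{span}\{u,v\}$ and $K=\ker Ju\cap\ker Jv$. Let $Q_{u,v}$ be the projection onto $Y$ along $K$. The vector $Q_{u,v}x$ is a linear function of the two numbers $\langle x,Ju\rangle$ and $\langle x,Jv\rangle$.

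**Lemma 5.** *If $\dim E\ge3$ and $E$ is not a Hilbert space, there are $u,v\in E$ such that $Ju$, $Jv$ and $J(u+v)$ are linearly independent.*

*Proof.* Suppose not, and let $u,v$ be independent. Then $Ju,Jv$ are independent, and homogeneity gives $J(Y)\subset\operatorname{span}\{Ju,Jv\}$. For $y\in Y$ and $k\in K$, we obtain $\|y\|^2=\langle y+k,Jy\rangle\le\|y+k\|\|y\|$. Thus every $Q_{u,v}$ has norm one, contrary to Lemma 2(1). ∎

## III. Convergence Theorems

We use the following conditions on the parameters:

- **(C1)** $\sum\alpha_n=\infty$ and $\lambda_n\to0$;
- **(C2)** $\sup_n\mu_n^2/\alpha_n<\infty$;
- **(C3)** $\lambda_n/\lambda_{n+1}-1=o(\alpha_n)$.

All three hold for $\alpha_n=(n+1)^{-3/4}$ and $\mu_n=(n+1)^{-1/2}$. Conditions (C1) and (C2) imply $\mu_n\to0$. The theorems below are proved in the appendices.

Two objectives are special because $J$ is odd. If $N=2$, put $u=u_{n,1}$ and $v=-u_{n,2}$. Then

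$$w_n=u-v,\qquad g_n=Ju-Jv,\tag{6}$$

so $\langle w_n,g_n\rangle\ge0$. The averaged step is therefore never an ascent direction for $A$.

**Theorem 1.** *Let $N=2$, let $A_1,A_2$ be $L$-smooth objectives, and assume (C1). Assume also that either*

(i) *(C2) holds, or*

(ii) *$c(E)>0$ and $\mu_n\le c(E)/L$ for all $n$.*

*Then $A(x_n)\to\inf A$ for every $x_1$. In particular, if $\mathcal F\ne\emptyset$, then $A_i(x_n)\to\min A_i$ for $i=1,2$.*

The next theorem answers the question of the introduction.

**Theorem 2.** *Fix $N\ge1$, the weights, and parameters satisfying (C1)–(C3).*

(a) *The sequence (3) converges strongly to $\hat x$ for every $x_1$ and all objectives with $\mathcal F\ne\emptyset$ if and only if $N=1$, $\dim E\le2$, or $E$ is a Hilbert space.*

(b) *It satisfies $A_i(x_n)\to\min A_i$ for $1\le i\le N$, for every $x_1$ and all objectives with $\mathcal F\ne\emptyset$, if and only if $N\le2$, $\dim E\le2$, or $E$ is a Hilbert space.*

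*In the remaining cases, there are counterexamples whose objectives are squares of affine functions. They fail from every $x_1$, for all weights and steps, whenever $\sum\alpha_n=\infty$.*

The step in (2) is constant. For such steps, the geometric hypothesis in Theorem 1(ii) is necessary.

**Theorem 3.** *Let $N=2$, $L>0$ and $\mu_n=\mu>0$, and let $\{\alpha_n\}$ be nonincreasing. If $c(E)=0$, there are $L$-smooth objectives and a point $x_1$ such that $\liminf A(x_n)>\inf A$. If $E$ is $\ell_p$ or $\ell_p^d$, with $2<p<\infty$ and $d\ge3$, then $c(E)=0$ and the objectives can be chosen with $\mathcal F\ne\emptyset$.*

Combining Theorems 1 and 3 gives the following result.

**Corollary 1.** *Let $N=2$ and $L>0$, and let $\alpha_n\downarrow0$ with $\sum\alpha_n=\infty$. Some constant step gives $A(x_n)\to\inf A$ for all $L$-smooth objectives and all $x_1$ if and only if $E$ is 2-uniformly convex. In $\ell_p$, $1<p<\infty$, this happens exactly when $p\le2$, even if only problems with an ideal point are admitted.*

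Finally, we consider the norm of the iterates for two objectives.

**Theorem 4.** *Let $N=2$ and assume (C1)–(C3).*

(a) *If $c(E)>0$ and $J$ is $\kappa$-Lipschitz, then $\limsup\|x_n\|\le\kappa\|\hat x\|/c(E)$ whenever $\mathcal F\ne\emptyset$.*

(b) *Suppose there is $\Gamma<\infty$ such that, starting from $x_1=0$, we have $\limsup\|x_n\|\le\Gamma\|\hat x\|$ for all objectives with $\mathcal F\ne\emptyset$. Then $E$ is isomorphic to a Hilbert space.*

(c) *In $\ell_p$, with $1<p<\infty$ and $p\ne2$, there are two quadratic objectives with $\mathcal F\ne\emptyset$ for which $\|x_n\|\to\infty$ from every $x_1$.*

## IV. Applications

The split feasibility problem, one of the motivations of [1], has exactly two objectives. Let $S$ be a bounded linear operator from $E$ into a real Hilbert space $H$. Let $B\subset E$ and $C\subset H$ be nonempty closed convex sets, with metric projections $P_B$ and $P_C$.

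**Corollary 2.** *Suppose that $J$ is Lipschitz, as in $L_p$ for $2\le p<\infty$, and assume (C1) and (C2). Let $y_n=(1-\alpha_n)x_n$ and*

$$x_{n+1}=\beta_0x_n+by_n-\mu_n\big[\beta_1(y_n-P_By_n)+\beta_2J^{-1}S^*(I-P_C)Sy_n\big].$$

*Then $\{x_n\}$ is a minimizing sequence for $\beta_1\operatorname{dist}(x,B)^2+\beta_2\operatorname{dist}(Sx,C)^2$. If $B\cap S^{-1}C\ne\emptyset$, both distances tend to zero.*

*Proof.* Put $A_1=\frac12\operatorname{dist}(\cdot,B)^2$, and let $\kappa$ be a Lipschitz constant of $J$. Then

$$A_1(y+h)\le\tfrac12\|y-P_By+h\|^2\le A_1(y)+\langle h,J(y-P_By)\rangle+\tfrac\kappa2\|h\|^2.$$

Since $A_1$ is convex, it is a $\kappa$-smooth objective with gradient $J(I-P_B)$. Likewise, $A_2=\frac12\operatorname{dist}(S\,\cdot,C)^2$ is an objective with gradient $S^*(I-P_C)S$. Apply Theorem 1. ∎

## V. Numerical Examples

Let $E=\ell_4^3$ and write $x=(\xi_1,\xi_2,\xi_3)$. Up to a positive scalar factor, $J^{-1}$ takes the cube root of each coordinate.

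**Two objectives.** Take

$$A_1=\tfrac12(\xi_1-\xi_2-1)^2,\quad A_2=\tfrac12(\xi_2-\xi_3)^2,\quad\alpha_n=\frac1{n+2},\quad\beta_0=\beta_1=\beta_2=\mu=\frac13.$$

On multiples of $(1,-1,0)$ and of $(0,1,-1)$, the mapping $J^{-1}$ is multiplication by $\sqrt2$. Hence

$$I-\mu J^{-1}\nabla A_i=(1-\sqrt2\mu)I+\sqrt2\mu R_i,$$

where $R_1x=(\xi_2+1,\xi_1-1,\xi_3)$ and $R_2x=(\xi_1,\xi_3,\xi_2)$ are isometries. Both gradient steps are therefore nonexpansive, as required in [1, Corollary 7].

The iteration coincides with the Euclidean one with step $\sqrt2/3<1/2$, and the objectives are 2-smooth in the Euclidean norm. Theorem 1(ii) gives $A_i(x_n)\to0$, and Lemma 4(3) gives $\xi_1+\xi_2+\xi_3\to0$. Thus $x_n\to(2/3,-1/3,-1/3)$.

However, $\mathcal F=\{(t+1,t,t):t\in\mathbb R\}$, and its point of least norm has $t=-1/(1+2^{1/3})$. Table I compares the two points. The conclusion is unchanged if $J^{-1}$ is omitted and the gradients are read as vectors of $\mathbb R^3$.

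**TABLE I. The limit and the minimum-norm ideal point**

| Point | Coordinates | $\ell_4$ norm |
|---|---|---|
| $\lim x_n$ | $(0.6667,-0.3333,-0.3333)$ | $0.6866$ |
| $\hat x$ | $(0.5575,-0.4425,-0.4425)$ | $0.6452$ |

**Three objectives.** Take the squared residuals of

$$\xi_1+\xi_2=0,\qquad\xi_1+\xi_3=0,\qquad8\xi_1+\xi_2+\xi_3=6.$$

The unique ideal point is $(1,-1,-1)$. The steepest descent directions are multiples of $(1,1,0)$, $(1,0,1)$ and $(2,1,1)$. By Lemma 4(3), $\xi_1-\xi_2-\xi_3\to0$ along the iteration whenever $\sum\alpha_n=\infty$. At the ideal point, this quantity equals $3$.

## VI. Conclusion

Under (C1)–(C3), the iteration (3) finds the minimum-norm ideal point of any finite number of objectives when $E$ is a Hilbert space or a plane. In every other uniformly convex and uniformly smooth space, the guarantee of minimum norm is lost at two objectives, and the guarantee of optimal values is lost at three. Our positive results do not cover constraints or varying weights.

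## Appendix A: Proof of Theorem 1

We may assume that $\inf A_1=\inf A_2=0$. Fix $q\in E$, and put $a_n=A(x_n)-A(q)$ and $R_n=\max_i\|u_{n,i}\|$. Lemma 4(1) and convexity give

$$R_n^2\le2LA(y_n)\le2L\big(a_n+A(q)+A(0)\big).\tag{7}$$

By (6), in both cases of the theorem,

$$\Delta_n\le\|q\|\|g_n\|-\frac{\langle w_n,g_n\rangle}{2\lambda_n}+M\|w_n\|^2.$$

In case (i), we take $M=\frac L2\sup_n\mu_n^2/\alpha_n$ and use $\langle w_n,g_n\rangle\ge0$. In case (ii), we take $M=0$ and use $L\mu_n\|w_n\|^2\le\langle w_n,g_n\rangle$.

Fix $0<\varepsilon<1/(2L)$. By (6), homogeneity, and uniform continuity of $J$ on the unit ball, there is $t>0$, independent of $n$, such that $Mt^2\le\varepsilon/2$ and

$$\|w_n\|\le tR_n\quad\Longrightarrow\quad\|q\|\|g_n\|\le\varepsilon R_n.$$

**Case I.** If $\|w_n\|\le tR_n$, then $\Delta_n\le\varepsilon R_n+\frac\varepsilon2R_n^2\le\varepsilon(1+R_n^2)$.

**Case II.** If $\|w_n\|>tR_n$, Lemma 1(2) gives $\langle w_n,g_n\rangle\ge\delta R_n^2$, with $\delta>0$ independent of $n$. Also $\|w_n\|,\|g_n\|\le2R_n$. Since $\lambda_n\to0$, for all sufficiently large such $n$,

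$$\Delta_n\le2\|q\|R_n-\Big(\frac\delta{2\lambda_n}-4M\Big)R_n^2\le\frac{\|q\|^2}{\delta/(2\lambda_n)-4M}\le\varepsilon.$$

Thus $\Delta_n\le\varepsilon(1+R_n^2)$ for all large $n$. With $M'=1+2L(A(q)+A(0))$, inequalities (5) and (7) give

$$a_{n+1}\le\big(1-(1-2L\varepsilon)\theta_n\big)a_n+\theta_n\varepsilon M'.$$

By Lemma 3, $\limsup a_n\le\varepsilon M'/(1-2L\varepsilon)$. Letting $\varepsilon\to0$ gives $\limsup A(x_n)\le A(q)$. Since $q$ was arbitrary, $A(x_n)\to\inf A$. ∎

## Appendix B: Proof of Theorem 2

Choose $L$ so that all the objectives are $L$-smooth.

**Step 1. A bound for the norm.** Assume (C1)–(C3) and $\mathcal F\ne\emptyset$. Suppose there are $c,\kappa>0$ such that, for all $n$,

$$\langle w_n,g_n\rangle\ge c\|w_n\|^2,\qquad\|g_n\|\le\kappa\|w_n\|.\tag{8}$$

We claim that $A(x_n)\to\min A$ and $\limsup\|x_n\|\le\rho$, where $\rho=\kappa\|\hat x\|/c$.

Put $a_n=A(x_n)-A(\hat x)\ge0$ and $s_n=\|w_n\|/\lambda_n$. From (5) with $q=\hat x$, and from (4),

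$$a_{n+1}\le(1-\theta_n)a_n+\theta_n\lambda_n\big[c\rho s_n-(c-L\mu_n/2)s_n^2\big],$$

$$\|x_{n+1}\|^2\le(1-\theta_n)\|x_n\|^2+\theta_ns_n^2.$$

Let $V_n=2a_n/(c\lambda_n)+\|x_n\|^2$. For large $n$ we have $L\mu_n<c$, and hence

$$\begin{aligned}\frac{2a_{n+1}}{c\lambda_n}+\|x_{n+1}\|^2&\le(1-\theta_n)V_n+\theta_n\big[2\rho s_n-(1-L\mu_n/c)s_n^2\big]\\&\le(1-\theta_n)V_n+\frac{\theta_n\rho^2}{1-L\mu_n/c}.\end{aligned}$$

By (C3), $V_{n+1}$ is at most $1+\varepsilon_n\theta_n$ times the left side, where $0\le\varepsilon_n\to0$. Since $\mu_n\to0$,

$$V_{n+1}\le\big(1-(1-\varepsilon_n)\theta_n\big)V_n+(1-\varepsilon_n)\theta_n\big(\rho^2+o(1)\big).$$

Lemma 3 gives $\limsup V_n\le\rho^2$. Since $\lambda_n\to0$, the claim follows.

**Step 2. One objective, or a Hilbert space.** In either case $g_n=Jw_n$, so (8) holds with $c=\kappa=1$. By Step 1, $\{x_n\}$ is bounded. By weak lower semicontinuity, each weak cluster point belongs to $\mathcal F$ and has norm at most $\|\hat x\|$. Thus $x_n\rightharpoonup\hat x$. Since $\limsup\|x_n\|\le\|\hat x\|$, uniform convexity gives $x_n\to\hat x$. This also covers $\dim E\le1$.

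**Step 3. The plane.** Let $\dim E=2$ and fix a nonzero alternating bilinear form $[\cdot,\cdot]$ on $E$. Define the antinorm $|x|=\|[x,\cdot]\|_{E^*}$. Let $j$ be the gradient of $\frac12|\cdot|^2$, which is continuous by Lemma 1(1). We first show that

$$\operatorname{sign}\langle v,jx\rangle=\operatorname{sign}\langle x,Jv\rangle\qquad(x,v\in E).\tag{9}$$

This is clear for $x=0$. For $x\ne0$, put $z=J^{-1}[x,\cdot]\ne0$. The chain rule gives $\langle v,jx\rangle=[v,z]$. Since $\langle x,Jz\rangle=[x,x]=0$, the annihilator of $x$ is $\mathbb RJz$. Thus the two pairings in (9), as functions of $v$, both vanish exactly on $\mathbb Rz$. Both are continuous, odd, and positive at $v=x$. This proves (9).

Put $\eta=1/(2L)$, $U_i=I-\eta J^{-1}\nabla A_i$ and $\Psi(x)=\frac12|x-\hat x|^2$. If $v=J^{-1}\nabla A_i(y)\ne0$, then convexity and Lemma 4(1) give

$$\langle y-\hat x,Jv\rangle\ge A_i(y)-A_i(\hat x)\ge\eta\|v\|^2.$$

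Hence $\langle y-tv-\hat x,Jv\rangle>0$ for $0\le t<\eta$. By (9), $t\mapsto\Psi(y-tv)$ is strictly decreasing on $[0,\eta]$. Therefore the continuous function

$$D(y)=\sum_i\omega_i\big(\Psi(y)-\Psi(U_iy)\big)$$

is nonnegative and vanishes exactly on $\mathcal F$.

For large $n$, we have $\mu_n\le\eta$ and

$$y_n-\mu_nw_n=\Big(1-\frac{\mu_n}\eta\Big)y_n+\frac{\mu_n}\eta\sum_i\omega_iU_iy_n.$$

By convexity,

$$\Psi(y_n-\mu_nw_n)\le\Psi(y_n)-\frac{\mu_n}\eta D(y_n).\tag{10}$$

In particular, (4) gives $|x_{n+1}-\hat x|\le(1-\theta_n)|x_n-\hat x|+\theta_n|\hat x|$. So $\{x_n\}$ and $\{y_n\}$ are bounded. Moreover,

$$\Psi(y_n)+\alpha_n\langle\hat x,j(y_n-\hat x)\rangle\le\Psi(y_n+\alpha_n\hat x)\le(1-\alpha_n)\Psi(x_n).$$

Combining this with (4) and (10), we obtain $\Psi(x_{n+1})\le(1-\theta_n)\Psi(x_n)+\theta_nd_n$, where

$$d_n=-\langle\hat x,j(y_n-\hat x)\rangle-\frac{D(y_n)}{\eta\lambda_n}.$$

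Consider any subsequence along which $y_n\to y$. If $y\notin\mathcal F$, then $d_n\to-\infty$ along it. If $y\in\mathcal F$, then $\langle y-\hat x,J\hat x\rangle\ge0$ by Lemma 1(4), and (9) gives $\langle\hat x,j(y-\hat x)\rangle\ge0$. By compactness, $\limsup d_n\le0$. Lemma 3 now gives $x_n\to\hat x$.

Steps 2 and 3 prove sufficiency in (a). Together with Theorem 1, they prove sufficiency in (b).

**Step 4. Necessity.** Let $E$ be non-Hilbert with $\dim E\ge3$. We assume only that $\sum\alpha_n=\infty$. Take $u,v$ from Lemma 5, with the associated $Y$, $K$ and $Q=Q_{u,v}$. Objectives not specified below are zero.

For $N\ge2$, put $q=u+v$ and

$$A_1(x)=\tfrac12\langle x-q,Ju\rangle^2,\qquad A_2(x)=\tfrac12\langle x-q,Jv\rangle^2.\tag{11}$$

The vectors $J^{-1}\nabla A_i(y)$ are multiples of $u$ and $v$. Hence $\operatorname{dist}(x_n,Y)\to0$ by Lemma 4(3). Here $\mathcal F=q+K$ and $\mathcal F\cap Y=\{q\}$. Since $Jq\notin\operatorname{span}\{Ju,Jv\}$, the functional $Jq$ does not vanish on $K$. Lemma 1(4) shows that $\hat x\ne q$. Thus $\hat x\notin Y$, and $x_n$ cannot converge to $\hat x$.

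For $N\ge3$, take instead

$$A_1(x)=\tfrac12\langle x,Ju\rangle^2,\quad A_2(x)=\tfrac12\langle x,Jv\rangle^2,\quad A_3(x)=\tfrac12\big(\langle x,J(u+v)\rangle-1\big)^2.$$

These functions have a common zero because the three functionals are independent. Their steepest descent directions are multiples of $u$, $v$ and $u+v$, all of which lie in $Y$. Hence $(I-Q)x_n\to0$. If $A_1(x_n)\to0$ and $A_2(x_n)\to0$, then also $Qx_n\to0$. It follows that $x_n\to0$ and $A_3(x_n)\to\frac12\ne\min A_3$. ∎

Step 4 uses only that the iterates approach $Y$. It therefore applies to every method that starts at $0$ and forms linear combinations of earlier iterates and the individual directions $J^{-1}\nabla A_i$. Varying weights, momentum and repeated gradient steps do not remove the obstruction.

## Appendix C: Proof of Theorem 3

**Step 1. Choice of two vectors.** For every $\Lambda>0$, there are $v_+\ne v_-$ such that

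$$\langle v_+-v_-,Jv_+-Jv_-\rangle\ge\Lambda\|Jv_+-Jv_-\|^2.\tag{12}$$

Otherwise, the reverse inequality holds for all pairs. Integrating along segments in $E^*$ then gives

$$\tfrac12\|Ju+f\|^2\le\tfrac12\|u\|^2+\langle u,f\rangle+\tfrac\Lambda2\|f\|^2\qquad(u\in E,\ f\in E^*).$$

Insert this in $\frac12\|v\|^2\ge\langle v,Ju+f\rangle-\frac12\|Ju+f\|^2$, with $f=J(v-u)/\Lambda$. We obtain

$$\tfrac12\|v\|^2\ge\langle v,Ju\rangle-\tfrac12\|u\|^2+\frac{\|v-u\|^2}{2\Lambda}.$$

Interchanging $u$ and $v$ and adding gives $c(E)\ge1/\Lambda$, a contradiction.

**Step 2. A scalar recursion.** Put $r=b\mu$ and $s_n^*=r/(2-\theta_n)$. Define

$$s_1=s_1^*,\qquad s_{n+1}=r-(1-\theta_n)s_n.$$

The sequence $s_n^*$ is nonincreasing and is at least $r/2$. Since $|s_{n+1}-s_n^*|\le|s_n-s_n^*|$, induction gives $|s_n-s_n^*|\le s_1^*-s_n^*$. Therefore

$$0<\tau:=r-s_1\le s_n\le r.$$

**Step 3. The objectives.** For a pair satisfying (12), put

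$$v=\frac{v_++v_-}2,\quad d=\frac{v_+-v_-}2,\quad f=\frac{Jv_++Jv_-}2,\quad\ell=\frac{Jv_+-Jv_-}2,$$

and $\sigma=(1-\alpha_1)\tau\langle d,\ell\rangle>0$. For $M>0$, define convex functions $\chi,G:\mathbb R\to\mathbb R$ by $\chi(0)=G(-2M)=0$ and

$$\chi'(s)=\max\{-1,\min\{1,s/\sigma\}\},\qquad G'(s)=\max\{0,\min\{1,2+s/M\}\}.$$

Set

$$\omega_1A_1(x)=G\big(\langle x,f\rangle+\chi(\langle x,\ell\rangle)\big),\qquad\omega_2A_2(x)=G(-\langle x,Jv\rangle).$$

These functions are convex and nonnegative. Their gradients have Lipschitz constants at most

$$\frac{\|\ell\|^2}\sigma+\frac{(\|f\|+\|\ell\|)^2}M\qquad\text{and}\qquad\frac{\|v\|^2}M,$$

respectively. By (12), $\|\ell\|^2/\sigma\le1/((1-\alpha_1)\tau\Lambda)$. Choose first $\Lambda$, and then $M$, so large that $A_1,A_2$ are $L$-smooth and both arguments of $G$ exceed $-M$ on the segment $[-rd,rd]$.

At the points $\pm sd$ with $(1-\alpha_1)\tau\le s\le r$, we then have

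$$\omega_1\nabla A_1=Jv_\pm,\qquad\omega_2\nabla A_2=-Jv.$$

If $y_n$ is such a point, then $w_n=v_\pm-v=\pm d$. Starting from $x_1=s_1d$, induction in (4) gives $x_n=(-1)^{n-1}s_nd$. Thus $\nabla A(x_n)$ alternates between the nonzero functionals $Jv_\pm-Jv$. Lemma 4(1) yields $\liminf A(x_n)>\inf A$.

**Step 4. The case $p>2$.** In the first three coordinates, take $v_+=(1,2\varepsilon,0)$ and $v_-=(1,0,2\varepsilon)$. As $\varepsilon\downarrow0$, the left side of (12) has order $\varepsilon^p$, while $\|Jv_+-Jv_-\|^2$ has order $\varepsilon^{2p-2}$. Hence $c(E)=0$, and (12) holds for any given $\Lambda$ once $\varepsilon$ is small.

The functionals $Jv_+$, $Jv_-$ and $Jv$ are positive multiples of

$$(1,(2\varepsilon)^{p-1},0),\qquad(1,0,(2\varepsilon)^{p-1}),\qquad(1,\varepsilon^{p-1},\varepsilon^{p-1}).$$

The determinant of these vectors is $2^p(2^{p-2}-1)\varepsilon^{2p-2}\ne0$. So there is $x$ with $\langle x,\ell\rangle=0$, $\langle x,f\rangle=-2M$ and $\langle x,Jv\rangle=2M$. Both objectives vanish at $x$. ∎

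## Appendix D: Proof of Theorem 4

Part (a) follows from Step 1 of Appendix B, because (6) gives (8) with $c=c(E)$.

For the other parts, we may assume $\dim E\ge2$. Define

$$\gamma(E)=\sup\{\|Q_{u,v}\|:u,v\text{ linearly independent}\}\ge1.$$

**Claim.** *Every finite-dimensional subspace of $E$ has Banach–Mazur distance at most $133\,\gamma(E)$ from a Euclidean space.*

Assume $\gamma=\gamma(E)<\infty$. The duality mapping of a subspace is obtained by restricting functionals, so its projections $Q_{u,v}$ also have norm at most $\gamma$. We may therefore assume that $E$ is finite-dimensional.

**Step 1. The sphere as a graph.** Fix a unit vector $e$ and let $W=\ker Je$. We identify functionals on $W$ with functionals on $E$ that vanish at $e$, and measure them in the norm of $E^*$. For $h\in W$ with $\|h\|<1$, put

$$f(h)=-\max\{t:\|h+te\|\le1\},\qquad x(h)=h-f(h)e.$$

Then $\|x(h)\|=1$, $f$ is strictly convex, and $-1=f(0)\le f(h)<0$.

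If $\varphi\in\partial f(h)$, the functional $Je+\varphi$ has a local, hence global, maximum over the unit ball at $x(h)$. By smoothness, it is the multiple of $Jx(h)$ that takes the value $1$ at $e$. Thus $\varphi$ is unique and $f$ is continuously differentiable. Since $\nabla f(0)=0$, there is an open ball $U\subset W$ about $0$ on which $\|\nabla f\|\le\frac12$.

**Step 2. A monotonicity estimate.** For distinct $h,h'\in U$, put

$$y=x(h')-x(h),\quad\nu=Je+\nabla f(h),\quad g=\nabla f(h')-\nabla f(h),$$

and $m=\langle y,g\rangle=\langle h'-h,g\rangle$. By Step 1, $\langle y,\nu\rangle\le0\le\langle y,\nu+g\rangle$. Hence $|\langle y,\nu\rangle|\le m$.

The unit vectors $x(h)$ and $x(h')$ are distinct and $Je$ is positive on both, so they are independent. The functional

$$\psi=\|y\|^{-1}Jy\circ Q_{x(h),x(h')}$$

satisfies $\|\psi\|\le\gamma$ and $\langle y,\psi\rangle=\|y\|$. It vanishes on the common kernel of $\nu$ and $\nu+g$, so $\psi=s\nu+tg$ for some real $s,t$.

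Evaluation at $e$ gives $|s|\le\gamma$. Since $\|\nu\|\le\frac32$, we get $|t|\|g\|\le\frac52\gamma$. Using $\|g\|\le1$,

$$\|y\|\|g\|\le(|s|+|t|)\,m\,\|g\|\le\tfrac72\gamma m.$$

Also $\|h'-h\|=\|y-\langle y,Je\rangle e\|\le2\|y\|$. With $\delta=1/(7\gamma)$, we conclude that

$$\langle h'-h,\nabla f(h')-\nabla f(h)\rangle\ge\delta\|h'-h\|\,\|\nabla f(h')-\nabla f(h)\|.\tag{13}$$

**Step 3. A Euclidean norm.** Convolve $f$ with a smooth probability density of small support. By the triangle inequality, the resulting smooth, strictly convex function satisfies (13) on a smaller ball. Its Hessian $\mathsf H$ is nonzero at some point. Passing to the limit in (13) at that point gives

$$\mathsf H(z,z)\ge\delta\|z\|\,|\mathsf H(z,a)|\qquad(z,a\in W,\ \|a\|=1).\tag{14}$$

Scale $\mathsf H$ so that its quadratic form has maximum $1$ on the unit sphere of $W$, attained at $a$. Let $k\in W$ be a unit vector. Changing the sign of $a$ if necessary, assume $\mathsf H(k,a)\ge0$.

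For $z=k+\frac\delta4a$, we have $\|z\|\ge\frac34$ and $\mathsf H(z,a)\ge\frac\delta4$. Thus (14) gives $\mathsf H(z,z)\ge3\delta^2/16$. Since $\mathsf H$ is positive semidefinite,

$$\sqrt{\mathsf H(k,k)}\ge\sqrt{\mathsf H(z,z)}-\frac\delta4\ge\frac{(\sqrt3-1)\delta}4\ge\frac1{42\gamma}.$$

For $x=k+te$ with $k\in W$, define $|x|_0^2=\mathsf H(k,k)+t^2$. Since $|t|\le\|x\|$ and $\|k\|\le2\|x\|$,

$$\frac{\|x\|}{42\sqrt2\,\gamma}\le|x|_0\le\sqrt5\,\|x\|.$$

As $42\sqrt{10}<133$, the claim follows.

**Proof of (b).** Take any independent $u,v$, any $q\in E$, and the objectives (11). Lemma 4(3) gives $(I-Q_{u,v})x_n\to0$, and Theorem 1 gives $Q_{u,v}(x_n-q)\to0$. Hence $x_n\to Q_{u,v}q$. Since $q\in\mathcal F$,

$$\|Q_{u,v}q\|\le\Gamma\|\hat x\|\le\Gamma\|q\|.$$

Thus $\gamma(E)\le\Gamma$. The claim and Lemma 2(2) prove (b).

**Proof of (c).** The claim and Lemma 2(3) show that $\gamma(\ell_p^d)\to\infty$ as $d\to\infty$. We can therefore divide the coordinates into consecutive finite blocks and choose, in the $k$th block, independent unit vectors $u_k,v_k$ and a vector $q_k$ with

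$$\|q_k\|\le2^{-k},\qquad\|Q_{u_k,v_k}q_k\|\ge1.$$

Put $q=\sum_kq_k$ and

$$A_1(x)=\tfrac12\sum_k2^{-k}\langle x-q,Ju_k\rangle^2,\qquad A_2(x)=\tfrac12\sum_k2^{-k}\langle x-q,Jv_k\rangle^2.$$

These are 1-smooth objectives, and both vanish at $q$.

Up to a scalar factor, $J$ and $J^{-1}$ act by coordinatewise signed powers. Hence the $k$th block of $J^{-1}\nabla A_1(y)$ is a multiple of $u_k$, and that of $J^{-1}\nabla A_2(y)$ is a multiple of $v_k$. Let $Y$ be the closed subspace of vectors whose $k$th block lies in $\operatorname{span}\{u_k,v_k\}$ for every $k$. Lemma 4(3) gives $\operatorname{dist}(x_n,Y)\to0$, and Theorem 1 gives $A_i(x_n)\to0$.

If $\{x_n\}$ had a bounded subsequence, it would have a weak cluster point $x$. Weak lower semicontinuity would give $x\in Y\cap\mathcal F$. The $k$th block of $x$ would then equal $Q_{u_k,v_k}q_k$, which has norm at least $1$ for every $k$. This is impossible in $\ell_p$. Therefore $\|x_n\|\to\infty$. ∎
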